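\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref,algorithm,algpseudocode,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Scheduling with a processing time oracle:\\ adaptivity and randomization gain only a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider non-preemptive scheduling on a single machine to minimize the sum of completion times. Each job has a hidden processing time in a known interval, which can be revealed by a test that occupies the machine. Dufossé, Dürr, Nadal, Trystram and Vásquez studied unit tests and two processing times common to all jobs. They observed experimentally that adaptivity barely improves the competitive ratio, and they asked about randomization and about job-dependent intervals and testing times.

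We prove a lower bound on all randomized adaptive algorithms, valid for every instance of this general problem. If $R$ is their best ratio on an instance, against an oblivious adversary, then a deterministic non-adaptive algorithm, computable in polynomial time, has ratio at most $(1+\sqrt3)R+1$. An example shows that the coefficient of $R$ cannot be lowered below $7/3$. When the number of jobs grows, with testing times bounded and processing times bounded away from zero, the coefficient becomes $2+o(1)$, and $2$ is optimal. For unit tests and two fixed processing times, we obtain the sharp bound $2R-1$ in the limit of many jobs.
\end{abstract}

\section{Introduction}

A scheduler who does not know the lengths of its jobs may be able to find them out at a price. It can plan its inquiries in advance, or revise the plan after each answer, and it can also toss coins. A fixed deterministic plan is the easiest to compute and to deploy, so one would like to know how much is lost by using it.

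We study this question for \emph{scheduling with a processing time oracle}, a problem of Dufossé, Dürr, Nadal, Trystram and Vásquez~\cite{DDNTV} in the area of explorable uncertainty~\cite{Kahan}. In their model each job has length $p$ or $p+x$, a test takes one time unit, and a schedule is compared with an optimal schedule that knows all lengths and makes no tests. They show how to compute the best deterministic \emph{two-phase} strategies, which test some jobs and then execute the others untested. In their experiments on small instances, adaptivity improves the competitive ratio by about 2\%. They propose two further directions: giving each job its own interval and testing time, and allowing randomization.

A test in this model only provides information, whereas in the model of Dürr, Erlebach, Megow and Meißner~\cite{DEMM} it may also shorten the job. Levi, Magnanti and Shaposhnik~\cite{LMS} study informative tests under a known distribution. The closest recent work is by Rozhoň~\cite{Rozhon}. For indistinguishable jobs with unit tests and lengths in a fixed bounded range, he gives a randomized algorithm that learns the empirical distribution and is optimal on every input up to an additive $o(n^2)$. In a variant where the test shortens a job without revealing its length, he finds that randomization asymptotically gains a factor two. Dugois, Fagnon and Lucarelli~\cite{DFL} compare adaptive, non-adaptive and randomized algorithms when there are no tests but a classifier's confusion matrix is known.

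Without tests, our problem is one of robust scheduling with interval data~\cite{DK}. For absolute regret, ordering by midpoints is then a 2-approximation~\cite{KZ}. Mastin, Jaillet and Chin~\cite{MJC} show that randomization gains at most a factor two for the absolute regret of static combinatorial problems with interval costs. These results involve neither tests nor adaptive decisions. We are not aware of an earlier constant bound on the gain of adaptivity or randomization for the oracle problem with arbitrary intervals and testing times.

\section{Our Contribution}

Consider the small example from~\cite{DDNTV} with two jobs, each of length $1$ or $5$, and unit tests. An algorithm that begins with a test pays at least $5$ instead of $3$ when both jobs are short. One that begins with an execution pays $11$ instead of $7$ when only that job is long. The best deterministic ratio is $11/7$. Executing the jobs untested in random order gives $9/7$, so the \emph{excess} of the ratio over $1$ is halved. How much more can be gained on larger instances, where an algorithm can also learn from the jobs it has seen?

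For an instance, let $\rho_N$, $\rho_A$ and $\rho_R$ be the best ratios of deterministic non-adaptive, deterministic adaptive and randomized adaptive algorithms. Clearly $\rho_R\le\rho_A\le\rho_N$. Our main result, Theorem~\ref{thm:main}, is that for arbitrary intervals and testing times
\[
 \rho_N\le \min\{1+\sqrt3,\;2+\varepsilon\}\cdot\rho_R+1 .
\]
Here $\varepsilon$ is an explicit parameter of the instance. It is $O(1/n)$ if the testing times are bounded and the processing times are bounded away from zero. The ratios themselves can be arbitrarily large, but $\rho_N/\rho_R$ never exceeds $2+\sqrt3<3.74$. A non-adaptive algorithm attaining the bound can be computed in polynomial time.

In the model of~\cite{DDNTV}, the same bound holds for their best non-adaptive two-phase strategy (Theorem~\ref{thm:twophase}). For fixed $p,x$ and $n\to\infty$, adaptivity and randomization together can at most halve the excess, and for $x\le 1$ they do halve it (Theorem~\ref{thm:limit}). In particular the coefficient $2$ above is optimal as $\varepsilon\to0$. We neither use nor settle the conjecture of~\cite{DDNTV} that two-phase strategies are optimal among deterministic ones.

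Two examples show that halving is not the general rule. In the model of~\cite{DDNTV}, with $p$ and $x$ depending on $n$, randomization gains a factor $7/3-o(1)$, even over adaptive algorithms (Theorem~\ref{thm:73}). With job-dependent intervals, adaptivity alone can divide the excess by $\Omega(n)$ (Theorem~\ref{thm:excess}). We leave a gap between $7/3$ and $1+\sqrt3$ for the best general coefficient.

The proof of the main result passes through a linear program in which every tested job is treated as short. We round it with a loss of a factor two, and show that the true lengths of tested jobs add only $1$ to the ratio. We then turn the adversary's optimal strategy in this program into independent processing times, from which an adaptive algorithm can learn nothing about untouched jobs.

Several ingredients are classical. Lemma~\ref{lem:round} is in the spirit of primal-dual algorithms for completion time objectives~\cite{MQSSU}. Lemma~\ref{lem:lp} uses the assignment formulation of worst-case regret~\cite{DK}. Lemma~\ref{lem:indep} adapts the optimality of ordering by expected lengths~\cite{Rothkopf}, and Lemma~\ref{lem:corr} is a correlation gap argument in the sense of~\cite{ADSY}. Rules that react to the backlog of tested jobs, as in Lemma~\ref{lem:insert}, also appear in~\cite{Rozhon}.

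\section{Problem settings}

An instance consists of $n$ jobs. Job $j$ has a testing time $q_j\ge0$ and a set $U_j$ of possible processing times, with smallest element $\ell_j>0$ and largest element $u_j$. The set may be the whole interval, its two endpoints, or anything in between. A \emph{scenario} is a vector $v\in\prod_jU_j$. It is \emph{extreme} if $v_j\in\{\ell_j,u_j\}$ for all $j$. We call $\prod_j[\ell_j,u_j]$ the \emph{box}. The instances of~\cite{DDNTV}, with $U_j=\{p,p+x\}$ and $q_j=1$, are called \emph{uniform}.

The algorithm knows the instance but not the scenario. It may test job $j$, which takes time $q_j$ and reveals $v_j$. It must eventually execute the job, tested or not, which takes time $v_j$. Operations are never interrupted. A job is \emph{touched} when its first operation starts, and it is \emph{waiting} if it has been tested but not executed. The cost is the sum of the completion times.

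\subsection*{Rank}

As in~\cite{DDNTV}, the \emph{rank} of an operation is the number of unfinished jobs when it starts. Without idle time, the cost is the sum over all operations of length times rank. A \emph{rank vector} is a permutation $r$ of $1,\dots,n$. It describes the order that begins with the job having $r_j=n$. With $f(N)=N(N+1)/2$, the optimum has the standard expressions
\begin{equation}\label{eq:opt}
 \OPT(v)=\min_r\sum_j r_jv_j=\sum_jv_j+\sum_{i<j}\min\{v_i,v_j\}
 =\int_0^\infty f\bigl(|\{j:v_j>h\}|\bigr)\,dh .
\end{equation}
The \emph{regret} of a schedule is its cost minus $\OPT(v)$. By~\eqref{eq:opt} it equals
\begin{equation}\label{eq:regret}
 \sum_{j\text{ tested}}q_j\cdot(\text{rank of the test of }j)
 \;+\sum_{i\text{ executed before }j}\max\{v_i-v_j,0\},
\end{equation}
and idle time can only increase it. A pair contributing to the second sum is an \emph{inversion}.

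\subsection*{Three algorithmic models}

An \emph{adaptive} algorithm may base every decision on all test results and all lengths of completed jobs. A \emph{non-adaptive} algorithm fixes a \emph{plan} $(r,T)$ in advance: it touches the jobs in the order given by the rank vector $r$, and it tests exactly the jobs of $T$. Only the moments at which it executes waiting jobs may depend on its observations. Both kinds are deterministic. A \emph{randomized} algorithm is a distribution over adaptive algorithms, and the scenario is chosen without seeing its random choices.

The competitive ratio is the supremum, over all scenarios $v$, of the expected cost divided by $\OPT(v)$. Its infima over the three classes are $\rho_A$, $\rho_N$ and $\rho_R$ respectively. Throughout the paper we write
\[
 \varepsilon=\frac{\sum_j\min\{q_j,\,u_j-\ell_j\}}{\OPT(\ell)}\le\frac{2\max_jq_j}{(n+1)\min_j\ell_j},
 \qquad \gamma=\min\{1+\sqrt3,\;2+\varepsilon\}.
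\]

\section{Non-adaptive algorithms}

Define the \emph{nominal cost} of a plan $(r,T)$ by
\[
 F(v)=\sum_{j\in T}r_j(\ell_j+q_j)+\sum_{j\notin T}r_jv_j .
\]
This would be its cost if every tested job had length $\ell_j$ and were executed right after its test. We first show that this optimistic cost is enough to control the competitive ratio.

\begin{lemma}\label{lem:insert}
Let $\varphi>0$, and suppose that a plan satisfies $F(v)\le\varphi\,\OPT(v)$ on the box. Then a non-adaptive algorithm following this plan has ratio at most $\varphi+1$.
\end{lemma}

\begin{proof}
Whenever the machine is free, let $k$ be the number of untouched jobs and $d$ the number of waiting jobs. If $\varphi d>k$, the algorithm executes a shortest waiting job. Otherwise it touches the next job of the plan.

When job $j$ is touched we have $k=r_j$ and $d\le r_j/\varphi$. The number of unfinished jobs never increases, so every operation of $j$ has rank at most $(1+1/\varphi)r_j$. For $j\in T$, let $d_j$ be the value of $d$ just before the execution of $j$. This execution also has rank $k+d_j\le(1+\varphi)d_j$. Split its length into $\ell_j$ and $v_j-\ell_j$, and apply the first bound on the rank to the first part and the second bound to the second part. The cost of the schedule is then at most
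\begin{equation}\label{eq:split}
 (1+1/\varphi)F(v)+(1+\varphi)\sum_{j\in T}d_j(v_j-\ell_j).
\end{equation}

Let $v'$ be obtained from $v$ by setting $v'_j=\ell_j$ for all $j\in T$. Compare $\OPT(v)$ with $\OPT(v')$ term by term, using the middle expression of~\eqref{eq:opt}. No term is smaller for $v$. For $j\in T$, the term of $j$ alone is larger by $v_j-\ell_j$. If $i$ is one of the $d_j-1$ other jobs waiting when $j$ is executed, then $v_i\ge v_j$. The term of the pair $\{i,j\}$ is therefore larger by $v_j-\min\{\ell_i,\ell_j\}\ge v_j-\ell_j$. Each pair is used at most once, so
\[
 \sum_{j\in T}d_j(v_j-\ell_j)\le\OPT(v)-\OPT(v').
\]
Moreover $F(v)=F(v')\le\varphi\,\OPT(v')$. Substituting both bounds in~\eqref{eq:split} gives $(1+\varphi)\OPT(v)$.
\end{proof}

A \emph{fractional plan} is a pair $(\bar r,y)$, where $\bar r$ is a convex combination of rank vectors and $0\le y_j\le\bar r_j$ for all $j$. Its nominal cost is
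\[
 \Phi(v)=\sum_j(\bar r_j-y_j)(\ell_j+q_j)+\sum_jy_jv_j .
\]
A random plan gives a fractional plan with $\Phi=\E F$, by taking $\bar r_j=\E r_j$ and $y_j=\E[r_j\mathbf 1_{j\notin T}]$. Rounding the order and the test decisions separately would lose a factor two for each. Algorithm~\ref{alg:round} rounds them together and loses it only once.

\begin{algorithm}
\caption{Rounding a fractional plan $(\bar r,y)$.}\label{alg:round}
\begin{algorithmic}[0]
\State $\tau=0$ and $T=\emptyset$ \Comment{$\tau$ is the clock}
\For{$k=n,n-1,\dots,1$}
  \State call an unranked job $j$ \emph{safe} if $k\le2y_j$
  \State the key of $j$ is $\max\{\tau,\ell_j\}$ if $j$ is safe, and $\ell_j+q_j$ otherwise
  \State choose an unranked job $j$ of smallest key, breaking ties in favor of safe jobs
  \State set $r_j=k$, let $s_j$ be the key of $j$, and set $\tau=s_j$
  \State add $j$ to $T$ if it is not safe
\EndFor
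\State \Return $(r,T)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
The plan returned by Algorithm~\ref{alg:round} satisfies $F(v)\le2\Phi(v)$ on the box.
\end{lemma}

\begin{proof}
By induction, $\tau\le\ell_j+q_j$ holds for every unranked job $j$, and its key lies between $\max\{\tau,\ell_j\}$ and $\ell_j+q_j$. Hence the clock never decreases. The jobs are thus ranked in non-decreasing order of $s_j$, and $\sum_jr_js_j=\OPT(s)$. Put $t_j=s_j-\ell_j\in[0,q_j]$ and
\[
 c_j=2y_j-r_j\mathbf 1_{j\notin T}.
\]
We have $c_j\ge0$, since an untested job is safe when it is chosen. For $j\in T$ we have $s_j=\ell_j+q_j$, and therefore
\[
 F(v)=\OPT(s)-\sum_{j\notin T}r_jt_j+\sum_{j\notin T}r_j(v_j-\ell_j).
\]
From $\ell_j+q_j\ge s_j$ and $\sum_j\bar r_js_j\ge\OPT(s)$ we get
\[
 \Phi(v)\ge\OPT(s)-\sum_jy_jt_j+\sum_jy_j(v_j-\ell_j).
\]
Together these give $2\Phi(v)-F(v)\ge\OPT(s)-\sum_jc_jt_j$. It remains to prove
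\begin{equation}\label{eq:blocks}
 \sum_jc_jt_j\le\sum_jr_js_j .
\end{equation}

Call a job a \emph{leader} if it is tested or if choosing it strictly increases the clock. Otherwise call it a \emph{follower}. The first job is a leader. Cut the order into blocks, each consisting of a leader $i$ and the $m\ge0$ followers that come directly after it. All jobs $j$ of a block have the same value $s_j=\sigma$, and $t_j\le\sigma$. We prove~\eqref{eq:blocks} block by block.

If the leader $i$ is tested, then $c_i=2y_i<r_i$, so $c_it_i\le r_i\sigma$. If it is untested, then it increased the clock. Its key was then $\ell_i$, so $t_i=0$.

Now let $j$ be a follower with $t_j>0$, that is $\ell_j<\sigma$. We claim that $j$ was not safe when $i$ was chosen. Suppose it was. If $i$ increased the clock, then the key of $j$ was smaller than $\sigma$. If $i$ did not, then $i$ was not safe, and $j$ had key $\sigma$ and won the tie. Both cases contradict the choice of $i$. Hence $2y_j<r_i$, which gives $c_jt_j\le(r_i-r_j)\sigma$. This inequality also holds for followers with $t_j=0$.

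The followers thus contribute at most $\sigma(1+\dots+m)$ to the left side of~\eqref{eq:blocks}. They contribute at least as much to the right side, because their ranks are $m$ distinct positive integers.
\end{proof}

Let $L$ be the smallest $\rho$ for which some fractional plan satisfies $\Phi(v)\le\rho\,\OPT(v)$ for all extreme scenarios $v$. Since $\Phi(\ell)\ge\OPT(\ell)$, we have $L\ge1$.

\begin{lemma}\label{lem:lp}
For rational data, one can compute in polynomial time the value $L$ and a fractional plan with $\Phi(v)\le L\cdot\OPT(v)$ on the whole box.
\end{lemma}

\begin{proof}
Let $\rho\ge0$. By~\eqref{eq:opt}, the maximum of $\Phi(v)-\rho\,\OPT(v)$ over the box equals
\[
 \sum_j(\bar r_j-y_j)(\ell_j+q_j)+\max_r\sum_j\max\{(y_j-\rho r_j)\ell_j,\;(y_j-\rho r_j)u_j\},
\]
and it is attained at an extreme scenario. The maximum over $r$ is an assignment problem between jobs and ranks. By duality, the expression is at most $0$ if and only if there are real numbers $a_j,b_k$ with
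\begin{gather*}
 a_j+b_k\ge(y_j-\rho k)\ell_j\quad\text{and}\quad a_j+b_k\ge(y_j-\rho k)u_j\qquad\text{for all }j,k,\\
 \sum_j(\bar r_j-y_j)(\ell_j+q_j)+\sum_ja_j+\sum_kb_k\le0 .
\end{gather*}
Write $\bar r_j=\sum_kkX_{jk}$ for a doubly stochastic matrix $X$, and require $0\le y_j\le\bar r_j$. Minimizing $\rho\ge0$ under these constraints is a linear program with $O(n^2)$ variables and constraints.
\end{proof}

\section{Adaptive model}

We now show that no randomized adaptive algorithm does much better than $L$. We start with independent processing times whose means are too small for tests to pay off.

\begin{lemma}\label{lem:indep}
Let $V$ be a random extreme scenario with independent coordinates and means $\mu_j\le\ell_j+q_j$. Then $\OPT(\mu)\le\rho_R\,\E\,\OPT(V)$.
\end{lemma}

\begin{proof}
Fix a deterministic adaptive algorithm, and let $k_j$ be the rank of the execution of job $j$. Then $k$ is a rank vector, and a test of $j$ has rank at least $k_j$. So a tested job contributes at least $k_j(q_j+\ell_j)\ge k_j\mu_j$ to the cost, and an untested job contributes $k_jV_j$.

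Until $j$ is touched, the run does not depend on $V_j$. The variable $k_j\mathbf 1_{j\text{ untested}}$ is determined at that moment, so it is independent of $V_j$. The expected cost is therefore at least $\E\sum_jk_j\mu_j\ge\OPT(\mu)$. By averaging, the same holds for a randomized algorithm. Its expected cost is at most its ratio times $\E\,\OPT(V)$, which proves the claim.
\end{proof}

An adversary playing against plans may correlate the jobs, and an adaptive algorithm can exploit this, as Theorem~\ref{thm:73} will show. The next lemma bounds the price of removing the correlations.

\begin{lemma}\label{lem:corr}
Let $V$ be a random extreme scenario with an arbitrary joint distribution, and let $s_j=\min\{\E V_j,\;\ell_j+q_j\}$. Then $\OPT(s)\le\frac\gamma2\,\rho_R\,\E\,\OPT(V)$.
\end{lemma}

\begin{proof}
Let $0<\theta\le1$. Let $V'$ be the random extreme scenario with independent coordinates and means $\mu_j=\ell_j+\theta(s_j-\ell_j)$. If $\ell_j<u_j$, then $\Pr[V'_j=u_j]\le\theta\Pr[V_j=u_j]$. Since $\theta s_j\le\mu_j\le\ell_j+q_j$, Lemma~\ref{lem:indep} gives
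\begin{equation}\label{eq:theta}
 \theta\,\OPT(s)\le\OPT(\mu)\le\rho_R\,\E\,\OPT(V').
\end{equation}

We compare $\E\,\OPT(V')$ with $\E\,\OPT(V)$ through the integral in~\eqref{eq:opt}. Fix $h$, and let $B$ be the number of jobs with $\ell_j>h$. Among the jobs with $\ell_j\le h<u_j$, let $M$ count those with $V_j=u_j$, and let $M'$ count those with $V'_j=u_j$. The integrands are
\[
 f(B)+BM+f(M)\qquad\text{and}\qquad f(B)+BM'+f(M').
\]
The means $\nu=\E M$ and $\nu'=\E M'$ satisfy $\nu'\le\theta\nu$, so only the last terms need attention. By integrality, convexity and independence respectively,
\[
 \E f(M)\ge\nu,\qquad \E f(M)\ge f(\nu),\qquad
 \E f(M')=\nu'+\tfrac12\E[M'(M'-1)]\le\nu'+\tfrac12\nu'^2 .
\]

First choose $\theta=\sqrt3-1$, for which $\theta+\theta^2/2=1$. Then
\[
 \E f(M')\le\theta\nu+\tfrac12\theta^2\nu^2=\bigl(\theta-\tfrac12\theta^2\bigr)\nu+\theta^2f(\nu)\le\E f(M).
\]
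Hence $\E\,\OPT(V')\le\E\,\OPT(V)$, and~\eqref{eq:theta} gives the factor $1/\theta=(1+\sqrt3)/2$.

Next choose $\theta=1$. Then $\E f(M')\le f(\nu')+\nu'/2\le\E f(M)+\nu'/2$. The integral of $\nu'$ over $h$ is $\sum_j(s_j-\ell_j)\le\varepsilon\,\OPT(\ell)$. Hence $\E\,\OPT(V')\le(1+\varepsilon/2)\,\E\,\OPT(V)$, and~\eqref{eq:theta} gives the factor $1+\varepsilon/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Every instance satisfies
\[
 \rho_N\le2L+1\le\min\{1+\sqrt3,\;2+\varepsilon\}\cdot\rho_R+1 .
\]
For rational data, a deterministic non-adaptive algorithm of ratio at most $2L+1$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:lp} and~\ref{lem:round} give a plan with $F(v)\le2L\cdot\OPT(v)$ on the box. Lemma~\ref{lem:insert} turns it into an algorithm of ratio at most $2L+1$.

It remains to show $L\le\frac\gamma2\rho_R$. Consider the finite zero-sum game in which the minimizer chooses a plan, the maximizer chooses an extreme scenario $v$, and the payoff is $F(v)-\frac\gamma2\rho_R\,\OPT(v)$. Given a mixed strategy $V$ of the maximizer, define $s$ as in Lemma~\ref{lem:corr}. Order the jobs by non-decreasing $s_j$, and test those with $\E V_j>\ell_j+q_j$. This plan has $\E F(V)=\OPT(s)$, so its expected payoff is at most $0$ by Lemma~\ref{lem:corr}.

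By the minimax theorem, some random plan has expected payoff at most $0$ against every extreme scenario. The corresponding fractional plan shows $L\le\frac\gamma2\rho_R$.
\end{proof}

\section{Uniform instances}

We return to the model of~\cite{DDNTV}. Their strategy $T^aE^{n-a}$ tests the first $a$ jobs and executes the others untested. It executes a tested short job at once and postpones a tested long job to the end. This differs from the rule of Lemma~\ref{lem:insert}, but the guarantee is the same.

\begin{theorem}\label{thm:twophase}
For every uniform instance, some strategy $T^aE^{n-a}$ has ratio at most $\gamma\rho_R+1$.
\end{theorem}

\begin{proof}
By averaging over all permutations of the jobs, we may assume that all $y_j$ are equal in the fractional plan of Lemma~\ref{lem:lp}. Algorithm~\ref{alg:round} then tests the first $a$ jobs, for some $a$. The resulting plan satisfies $F\le\varphi\,\OPT$ on the box, with $\varphi=2L\le\gamma\rho_R$. If $x<1$, then $E^n$ costs at most $F(v)$ and we are done. So assume $x\ge1$.

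Suppose that $d$ tested jobs are long in $v$, and let $v'$ be obtained by making them short. On $v'$ the strategy costs exactly $F(v')$. On $v$ it has the same inversions, and the rank of each test is larger by at most $d$. By~\eqref{eq:regret}, its cost on $v$ is at most $F(v')+D+ad$, where $D=\OPT(v)-\OPT(v')$. We have $F(v')\ge a^2/2$ and $D\ge xd^2/2\ge d^2/2$, so
\[
 ad\le\frac{a^2}{2\varphi}+\frac{\varphi d^2}2\le\frac{F(v')}\varphi+\varphi D .
\]
The cost is thus at most $(1+1/\varphi)F(v')+(1+\varphi)D\le(1+\varphi)\OPT(v)$.
\end{proof}

When $p$ and $x$ are fixed and $n$ grows, we can also find the best additive constant.

\begin{theorem}\label{thm:limit}
Fix $p,x>0$, let $z=\sqrt{1+x/p}$, and consider the uniform instances with $n$ jobs.
\begin{enumerate}
\item As $n\to\infty$, the better of the two strategies $E^n$ and $T^n$ has ratio at most $2\rho_R-1+o(1)$.
\item If $x\le1$, then $\rho_A\ge2\rho_R-1$ for every $n$, and $\rho_R\to(1+z)/2$ as $n\to\infty$.
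\end{enumerate}
\end{theorem}

\begin{proof}
Make each job long independently with probability $\lambda$, and fix a deterministic algorithm. Suppose it touches a job while $r$ jobs are untouched. A test adds at least $r$ to~\eqref{eq:regret}. An execution creates $(r-1)\lambda(1-\lambda)$ expected inversions with the other untouched jobs. The expected regret is therefore at least $\binom n2\min\{1,x\lambda(1-\lambda)\}$. Since $\E\,\OPT=\frac{n^2}2(p+x\lambda^2)+O(n)$, we obtain
\begin{equation}\label{eq:pairs}
 \rho_R-1\ge\frac{\min\{1,\;x\lambda(1-\lambda)\}}{p+x\lambda^2}-o(1).
\end{equation}

A scenario with $k=\beta n$ long jobs has $\OPT\ge\frac{n^2}2(p+x\beta^2)$. The regret of $E^n$ is at most $xk(n-k)$, so its excess is at most
\[
 \max_{0\le\beta\le1}\frac{2x\beta(1-\beta)}{p+x\beta^2}=z-1 .
\]
The maximum is attained at $\lambda^*=1/(z+1)$, as follows from the identity
\[
 (z-1)(p+x\beta^2)-2x\beta(1-\beta)=p(z-1)\bigl(1-(z+1)\beta\bigr)^2 .
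\]
If $x\lambda^*(1-\lambda^*)\le1$, then~\eqref{eq:pairs} gives $\rho_R-1\ge(z-1)/2-o(1)$, which proves the first claim in this case.

Otherwise $x>1$, and there is $\lambda\in(0,\lambda^*)$ with $x\lambda(1-\lambda)=1$. Put $w=\lambda/(1-\lambda)$. Then $x\lambda^2=w$ and $x=(1+w)^2/w$, and~\eqref{eq:pairs} gives $\rho_R-1\ge1/(p+w)-o(1)$. From $\lambda<\lambda^*$ we get $w<1/z$, which rearranges to $p+w>2w/(1-w)$. Hence
\[
 \frac1{p+w}+\frac1{2x}\le\frac{1-w}{2w}+\frac12=\frac1{2w}.
\]
By the Cauchy--Schwarz inequality, $(p+w)(1-\beta)^2+2x\beta^2\ge2w$ for all $\beta$. Equivalently,
\[
 \frac{1+2\beta-\beta^2}{p+x\beta^2}\le\frac2{p+w}.
\]
The regret of $T^n$ is at most $f(n)+\sum_{i=1}^k(n-i)\le\frac{n^2}2(1+2\beta-\beta^2)+\frac n2$. So its excess is at most $2/(p+w)+o(1)$, which completes the proof of the first claim.

Now let $x\le1$. Against a deterministic algorithm, make the first $k$ touched jobs long and the others short. Each pair of a long and a short job adds at least $x$ to~\eqref{eq:regret}, through either the test of the long job or an inversion. The regret is thus at least $xk(n-k)$. Executing the jobs untested in random order has expected regret $xk(n-k)/2$ on every scenario with $k$ long jobs. The optimum depends only on $k$, so $\rho_A-1\ge2(\rho_R-1)$. The random order also shows $\rho_R-1\le(z-1)/2$, which matches~\eqref{eq:pairs} at $\lambda^*$.
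\end{proof}

Take $x=1$ with $p$ small, and then let $n\to\infty$. Then $\varepsilon\to0$, the ratio $\rho_R$ is as large as we like, and $\rho_A\ge2\rho_R-1$. So the coefficient $2$ in Theorem~\ref{thm:main} cannot be lowered, whatever the additive constant.

\section{Examples}

Our first example shows that the coefficient $2$ does not hold for all instances. The worst scenarios have very few long jobs. An algorithm that has shuffled the jobs, and has not yet met a long one, has a growing reason to test the next job. It therefore starts without tests and may begin testing halfway through.

\begin{theorem}\label{thm:73}
The uniform instance with $n$ jobs, $x=5n/6$ and $p=x/(n(n+1))$ satisfies
\[
 \rho_A\ge\frac{2n+1}3\qquad\text{and}\qquad\rho_R\le\frac{2n}7+O(1).
\]
Hence no bound $\rho_A\le c\,\rho_R+C$ with constants $c<7/3$ and $C$ holds for all uniform instances.
\end{theorem}

\begin{proof}
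With $k$ long jobs, the optimum is $x(1+k+k^2)/2$.

\paragraph{Deterministic algorithms.}
Let all tests report short jobs. Let $r$ be the number of untouched jobs just before the first untested execution, with $r=0$ if there is none. The adversary makes this job long if $r\ge2n/3$, and makes all other jobs short. The $n-r$ earlier tests have ranks at least $n,n-1,\dots,r+1$, so they add at least $(n^2-r^2)/2$ to the regret.

If $r<2n/3$, the regret is at least $5n^2/18=xn/3$ and the optimum is $x/2$. The excess is at least $2n/3$. If $r\ge2n/3$, then $(n+r)/2\ge x$, so the tests contribute at least $x(n-r)$. The long job contributes $x(r-1)$, and the optimum is $3x/2$. The excess is at least $2(n-1)/3$.

\paragraph{A randomized algorithm.}
Let $\alpha=0.485$ and $m=\lfloor\alpha n\rfloor$. Touch the jobs in uniformly random order. When $r$ jobs are untouched, test the next one if and only if $r\le m$ and all jobs seen so far were short. Execute a tested short job at once, and postpone a tested long job to the end.

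Fix a scenario with $k$ long jobs. Without tests the expected regret would be $xk(n-k)/2$. For $r\le m$, the test with $r$ untouched jobs takes place with probability $\pi_r=\binom rk/\binom nk$, and it has rank $r$. Given that it takes place, it finds a long job with probability $k/r$, and then it removes exactly $r-k$ inversions. The expected regret is therefore
\[
 \frac{xk(n-k)}2+\sum_{r=\max\{k,1\}}^m\pi_r\Bigl(r-\frac{xk(r-k)}r\Bigr).
\]

For $k=0$ this is $m(m+1)/2$. The excess is $\frac65\alpha^2n+O(1)$, and $\frac65\alpha^2<0.283<2/7$.

For $k=1$ we have $\pi_r=r/n$, and the expected regret is
\[
 \frac{x(n-1)}2+\frac1n\sum_{r=1}^m\bigl(r^2-x(r-1)\bigr)
 =\frac{xn}2\Bigl(1-\alpha^2+\frac45\alpha^3\Bigr)+O(n).
\]
The excess is $\frac13(1-\alpha^2+\frac45\alpha^3)\,n+O(1)$, and this coefficient of $n$ is below $0.2854<2/7$.

For $k\ge2$, the terms with $r\ge2k$ are non-positive, since $xk(r-k)/r\ge x\ge m$. There are at most $k$ other terms. Each is at most $r\pi_r\le2k(r/n)^k\le2k\,2^{-k}$, so their sum is at most $2k^22^{-k}<3$. Uniformly in $k$, the excess is at most $nk/(1+k+k^2)+O(1)\le2n/7+O(1)$.
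\end{proof}

Our second example shows that, with job-dependent intervals, the excess obeys no constant bound like the one in Theorem~\ref{thm:limit}. One test tells the algorithm which other job is worth testing.

\begin{theorem}\label{thm:excess}
For every $n\ge2$ there is an instance with $n$ jobs and unit tests such that, for $W=n^3f(n)$,
\[
 \rho_A-1\le\frac{2n}W\qquad\text{and}\qquad\rho_N-1\ge\frac{n(n-1)}{4W}.
\]
In particular $\rho_N-1\ge\frac{n-1}8(\rho_A-1)$.
\end{theorem}

\begin{proof}
For $j<n$ let $U_j=[n^3+(j-1)n^2,\;n^3+jn^2]$, and let $U_n$ be the union of these intervals. Every scenario has $W\le\OPT\le2W$.

An adaptive algorithm tests job $n$, and then one job $j<n$ with $v_n\in U_j$. It now knows an optimal order, and its regret is $2n$.

Consider a non-adaptive algorithm. If it tests all jobs $j<n$, the ranks of these tests sum to at least $n(n-1)/2$. Otherwise some job $j<n$ is untested. Let $v_n$ be the midpoint of $U_j$, and fix all other lengths except $v_j$ arbitrarily. Whether job $j$ is executed before job $n$ does not depend on $v_j$. Choosing $v_j$ at the appropriate endpoint creates an inversion of cost $n^2/2$. In both cases some scenario has regret at least $n(n-1)/2$.
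\end{proof}

\section{Conclusion}

The smallest $c$ such that $\rho_N\le c\,\rho_R+O(1)$ holds on all instances lies between $7/3$ and $1+\sqrt3$, and we have not determined it. As $\varepsilon\to0$ the best coefficient is exactly $2$, and the best additive constant lies between $-1$ and $1$. It would be interesting to know whether $-1$ is the answer for general intervals, as it is for fixed $p$ and $x$. Finally, our examples for the coefficients $2$ and $7/3$ both rely on randomization. The largest possible value of $\rho_N/\rho_A$ is at most $2+\sqrt3$ by Theorem~\ref{thm:main}, and it may well be much smaller.

\end{document}
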